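# Conditional Inference for Generalised Linear Mixed Models with Clusters of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional inference estimates the fixed effects of a generalised linear mixed model without using the distribution of the random components. Pelck and Labouriau (2021) obtained Gaussian limits for such estimates by fixing the number of clusters, letting the clusters grow, and sending the variance of the random components to zero. We construct an inference function that needs none of these three requirements. Its root is asymptotically Gaussian at the parametric rate, even when every cluster has only two observations. The random components may be dependent and need not have moments.

We assume bounded random covariates, one of them continuous, and an inverse link whose derivative satisfies a linear differential equation of a specified type. This covers the logit, probit, complementary log-log and Student links, among others. The result extends to predictions in growing clusters and to multivariate models. An example shows that analyticity of the link cannot replace the differential equation.

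## 1 Introduction

Generalised linear mixed models (GLMMs) describe clustered responses by adding an unobserved random component to the linear predictor of each cluster. Their likelihood is an integral over the distribution of these components, which is seldom known. Conditional inference avoids the integral by treating the realised components as unknown constants; see Jiang (1999). Pelck and Labouriau (2021) developed this approach for dispersion models and multivariate responses. Their Theorem 2.1 states that the estimated fixed effects and the predicted random components are consistent, and that they are asymptotically Gaussian when the sample size grows and the variance $\sigma^2$ of the components tends to zero. The number of clusters is fixed in their proof.

Other asymptotic results allow many clusters but need large ones. For canonical links, Ning, Hui and Welsh (2026) treat penalised quasi-likelihood under restrictions on the relative growth of the number and size of the clusters. Jiang, Wand and Bhaskaran (2022) and Gao, Mo and Lyu (2026) treat marginal likelihood, the latter requiring only that the number of clusters and the smallest cluster size both diverge. For general likelihoods, Bonhomme, Jochmans and Weidner (2024) allow the number of clusters to grow as any fixed power of their size.

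With clusters of bounded size, joint maximisation of the conditional likelihood is in general inconsistent (Neyman and Scott, 1948), so the inference function must change. Parametric rates are known when the distribution of the components belongs to a given parametric family (Nie, 2007). When it is unspecified, they are known for models with a sufficient statistic (Andersen, 1970; Garcia and Ma, 2016) and for certain generalised logistic links (Davezies, D'Haultfœuille and Mugnier, 2023). For general binary links, Butler and Louis (1997) give conditions for consistency. Chamberlain (2010) proved that, in binary pairs, only the logit link gives positive information if the components may depend arbitrarily on the covariates.

In a GLMM, however, the components are independent of the covariates. We show that this independence gives a Gaussian limit at the parametric rate for a wide class of links, whatever the number and sizes of the clusters. The reason is that the expected product of two responses from one cluster satisfies partial differential equations that do not involve the distribution of the components. Our main task is to prove that these equations always carry information about every fixed effect.

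Several tools are borrowed. The dimension count that produces the equations is the elimination argument of Lipshitz (1988) and Zeilberger (1990). Integration by parts in the covariates is familiar from average derivatives (Powell, Stock and Stoker, 1989), which estimate the coefficients up to scale. Removing latent variables through exactly unbiased functions is the idea of functional differencing (Bonhomme, 2012). Our choice of weights follows the balancing methods of Zubizarreta (2015) and Hirshberg and Wager (2021).

Section 2 presents the model, the method and the main theorem. Section 3 treats multivariate responses, and Section 4 discusses the scope of the results. The proofs are collected in the appendix.

## 2 One Dimensional Generalised Linear Mixed Models

### 2.1 The Model and the Regularity Conditions

Let the responses $Y_1,\dots,Y_n$ take values in $\mathcal Y$ and be divided into $q$ clusters, with $Y_i$ in cluster $c(i)$. Given the covariates and the random components $B=b\in\mathbb R^q$, the responses are independent. They follow a dispersion model with linear predictors
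$$\eta_i=x_i^\top\beta+b_{c(i)},\qquad \beta\in\mathbb R^k. \tag{1}$$
An intercept cannot be separated from $b$, so we absorb it into $b$.

As in Pelck and Labouriau (2021), $\mathcal P^*$ denotes the conditional model, in which $b$ is a fixed vector, and $\mathcal P$ denotes the mixed model. Under $\mathcal P$ we assume only that $B$ is independent of the covariates and that the laws of its coordinates form a tight family. For instance, they may all have the same arbitrary law.

Fix $m\ge2$. Without reference to the data, choose $N$ disjoint *blocks* of $m$ observations, each block lying within a cluster. If there are no singleton clusters, one may take $m=2$ and $N\ge n/3$. The covariates of a block form an $m\times k$ matrix $X$ with rows $x_t^\top=(z_t,w_t^\top)$, where $z_t$ is scalar. Split $\beta=(\beta_1,\beta_2)$ accordingly. When $k=1$, the variables $w_t$ are absent.

The regularity conditions are as follows.

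**(i)** There is a statistic $T:\mathcal Y\to[0,1]$ for which $h(\eta)=\mathbb E\{T(Y)\mid\eta\}$ is known. The variance of $T(Y)$ is bounded away from zero on bounded sets of $\eta$.

**(ii)** The derivative $\phi=h'$ is positive on $\mathbb R$ and extends to a bounded holomorphic function on a strip around $\mathbb R$.

**(iii)** Let $\theta(\eta)=\eta$, or $\theta(\eta)=e^{\kappa\eta}$ for some real $\kappa\neq0$. There are real polynomials $p_0,\dots,p_r$ in $\theta$, with $p_r\ne0$, such that
$$p_r\phi^{(r)}=\sum_{i<r}p_i\phi^{(i)}. \tag{2}$$
Either $r=1$, or $\phi$ decays exponentially at $\pm\infty$.

**(iv)** The covariate matrices of the blocks are independent, with a common unknown law $Q$ of bounded support. For some $c>0$, some non-empty open box $\mathcal Z\subset\mathbb R^m$ and some probability law $R$,
$$Q(dz,dw)\ge c\,1_{\mathcal Z}(z)\,dz\,R(dw),$$
and $\int(w_2-w_1)(w_2-w_1)^\top dR$ is nonsingular. The vector $\beta$ lies in a known compact set $\Omega$, and $\beta_1\ne0$.

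Condition (iv) requires one continuous covariate, on a range that may be arbitrarily short. The other covariates may be discrete.

For binary, binomial-proportion, beta and simplex responses, take $T(y)=y$. Then $h$ is the inverse link, and the dispersion parameter may be unknown. The following links satisfy (ii) and (iii) with $r=1$.

| Link | $\phi'/\phi$ |
|---|---|
| Logit | $(1-e^\eta)/(1+e^\eta)$ |
| Probit | $-\eta$ |
| Complementary log-log | $1-e^\eta$ |
| Log-log | $e^{-\eta}-1$ |
| Student with $a>0$ degrees of freedom, including cauchit | $-(a+1)\eta/(a+\eta^2)$ |
| Aranda-Ordaz with parameter $a>0$ | $(1-e^\eta)/(1+ae^\eta)$ |

Skew-normal links and finite normal mixtures satisfy them with larger $r$. For Poisson responses with the log link, $T(y)=1\{y>0\}$ gives the complementary log-log function.

### 2.2 Conditional Inference Based on Blocks

For a block with responses $Y_1,\dots,Y_m$ and for $s\in\mathbb R^m$, define the probability vectors
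$$U=\bigotimes_{t=1}^m\binom{T(Y_t)}{1-T(Y_t)},\qquad \mu(s)=\bigotimes_{t=1}^m\binom{h(s_t)}{1-h(s_t)}.$$
If the component of the block has the scalar value $b$, then $\mathbb E(U\mid X)=\mu(X\beta+b)$, where $b$ is added to every coordinate.

Let $\mathcal G$ be the weakly compact set of probability measures on $[-\infty,\infty]$, and extend $h$ to $\pm\infty$ by continuity. For $G\in\mathcal G$, put
$$H_G(s)=\int\mu(s+b)\,dG(b),\qquad F_{\beta,G}(X)=H_G(X\beta),\qquad D_{\beta,G}=\frac{\partial F_{\beta,G}}{\partial\beta^\top}.$$
We write $Q[\,\cdot\,]$ for integration with respect to $Q$.

**Definition 1.** Let $A_{\beta'}(X)$ be $k\times2^m$ matrices, defined for $\beta'$ near $\beta$. The inference function $\psi(\beta')=A_{\beta'}(X)U$ is *admissible* if the matrices are uniformly bounded, $A_{\beta'}\to A_\beta$ in $L^2(Q)$ as $\beta'\to\beta$, and
$$Q[A_{\beta'}(X)\mu(X\beta'+b)]=0\quad\text{for all }b. \tag{3}$$
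Its *sensitivity* at $G$ is $S=Q[A_\beta D_{\beta,G}]$.

For binary responses, $U$ is the indicator of the outcome, so every function of a block has the form $A(X)U$. The inverse Godambe information of $\psi$ is then
$$J_\psi^{-1}=S^{-1}Q[A_\beta\operatorname{diag}(F_{\beta,G})A_\beta^\top]S^{-\top}.$$

To see how (3) can be achieved, let $P_G(s_1,s_2)=\int h(s_1+b)h(s_2+b)\,dG(b)$. For the complementary log-log link, direct differentiation gives
$$\{1-\partial_2-e^{s_2-s_1}(1-\partial_1)\}\,\partial_1\partial_2P_G=0\quad\text{for every }G.$$
Multiplying by a test function and integrating by parts gives an identity of the form (3). The resulting weights depend on the unknown $Q$. The following algorithm finds suitable weights from the sample, without using $Q$ or the differential equation.

1. Put the blocks in uniformly random order, and write $(X_l,U_l)$ for the block in position $l$. The first $N_0=\lceil N/\log N\rceil$ are the *pilot* blocks. Let $(\tilde\beta,\tilde G)$ be a measurable minimiser of $\sum_{l\le N_0}|U_l-F_{\beta',G'}(X_l)|^2$ over $\Omega\times\mathcal G$.

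2. The other $N_1=N-N_0$ blocks are the *main* blocks, and $\langle\cdot\rangle$ denotes an average over them. Put $\tilde F_l=F_{\tilde\beta,\tilde G}(X_l)$ and $\tilde D_l=D_{\tilde\beta,\tilde G}(X_l)$. Choose $k\times2^m$ matrices $W_l$ that minimise $\operatorname{tr}\langle W_l\operatorname{diag}(\tilde F_l)W_l^\top\rangle$ subject to
$$\langle W_l\tilde D_l\rangle=I_k,\qquad \sup_b|\langle W_l\mu(X_l\tilde\beta+b)\rangle|_\infty\le N^{-2/3},\qquad \max_l|W_l|_\infty\le\log N. \tag{4}$$
Here $|\cdot|_\infty$ is the largest absolute entry. If (4) is infeasible, set $W_l=0$.

3. With $\hat\xi_l=W_l(U_l-\tilde F_l)$, set
$$\hat\beta=\tilde\beta+\langle\hat\xi_l\rangle,\qquad \hat V=\langle\hat\xi_l\hat\xi_l^\top\rangle.$$

When (4) holds, $\hat\beta$ is the root of the inference function $\langle W_l\{U_l-\tilde F_l-\tilde D_l(\beta'-\tilde\beta)\}\rangle$. Step 2 is a convex programme. By Carathéodory's theorem $\tilde G$ can be taken to have finite support, so no numerical integration is needed.

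To predict $b_j$, let $\mathcal C_j$ be the set of main positions occupied by blocks of cluster $j$. Let $\hat b_j$ solve the monotone equation
$$\sum_{l\in\mathcal C_j}\sum_{t=1}^m\{T(Y_{lt})-h(x_{lt}^\top\hat\beta+b)\}=0, \tag{5}$$
with $\hat b_j=0$ if there is no root. Write $\hat r_l$ for the inner sum at $\hat b_j$, and put $\hat\phi_{lt}=\phi(x_{lt}^\top\hat\beta+\hat b_j)$. The standard error $\hat s_j$ is defined by
$$\hat d_j=\sum_{l\in\mathcal C_j,\,t}\hat\phi_{lt},\qquad \hat g_j=\frac1{\hat d_j}\sum_{l\in\mathcal C_j,\,t}\hat\phi_{lt}x_{lt},\qquad \hat s_j^2=\sum_{l>N_0}\Big(1\{l\in\mathcal C_j\}\frac{\hat r_l}{\hat d_j}-\frac{\hat g_j^\top\hat\xi_l}{N_1}\Big)^2.$$

### 2.3 Asymptotic Properties of the Method

**Theorem 2.1.** *Assume (i)–(iv) and let $N\to\infty$, with the number and sizes of the clusters varying arbitrarily. The statements below hold under $\mathcal P$. They also hold under $\mathcal P^*$ along every sequence of vectors $b$ such that, for some fixed $M$, at least half of the blocks lie in clusters with $|b_j|\le M$.*

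*(a) The constraints (4) are feasible with probability tending to one, $\hat V$ and $\hat V^{-1}$ are bounded in probability, and*
$$\sqrt N\,\hat V^{-1/2}(\hat\beta-\beta)\xrightarrow{\ \mathcal D\ }N_k(0,I_k).$$

*(b) Suppose that the number $n_j$ of blocks in cluster $j$ tends to infinity and, under $\mathcal P^*$, that $|b_j|\le M$. Then*
$$\hat b_j-b_j=O_p(n_j^{-1/2}),\qquad (\hat b_j-b_j)/\hat s_j\xrightarrow{\ \mathcal D\ }N(0,1).$$
*Under $\mathcal P$, read $B_j$ for $b_j$.*

*(c) Suppose that the responses are binary and that the empirical law of the components of the blocks converges weakly, in probability, to a fixed $G$. Then every admissible $\psi$ with nonsingular sensitivity at $G$ satisfies*
$$\hat V_{aa}\le(J_\psi^{-1})_{aa}+o_p(1),\qquad a=1,\dots,k.$$

*Proof.* Identifiability is Lemma A.1. Admissible functions with nonsingular sensitivity are constructed in Lemma A.5. The three statements are derived from these in Appendix A.3. ∎

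For fixed $q$, parts (a) and (b) give Gaussian limits without $\sigma^2\to0$. The more substantial gain is that (a) holds when the clusters stay bounded, in which case no individual component can be predicted consistently. The competitors in (c) may be built with knowledge of $Q$ and $G$. For the logit link they include the conditional likelihood score of the blocks.

The next result shows that (iii) cannot be replaced by smoothness and tail conditions. We write $\Phi$ for the standard normal distribution function.

**Proposition 2.2.** *For every $\varepsilon>0$ there is a distribution function $h$ with $\sup|h-\Phi|\le\varepsilon$ that satisfies (ii), has an exponentially decaying derivative, and has the following property. Consider binary responses with inverse link $h$, any $m$, any $Q$ of bounded support and any $\beta\ne0$. Every $A_\beta\in L^2(Q)$ satisfying (3) at $\beta$ has singular sensitivity at every $G$.*

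*In particular, for independent clusters of size $m$ whose components have a common, unspecified positive density, the efficient information for $\beta$ is singular.*

*Proof.* See Appendix A.4. ∎

### 2.4 Models with Complex Random Components

Theorem 2.1 does not require independent components. It therefore applies when the linear predictor contains several random components, each with tight marginal laws. Define the clusters as the groups of observations that share all their components, and let $b_j$ be the sum of those components. This covers nested models, spatially or serially dependent cluster effects, and crossed models with replicated cells.

## 3 Multivariate Models

Suppose that each observation has $d$ responses, which are conditionally independent given the covariates and all random components. The marginal models share their clusters, blocks and covariates. They may have different dispersion models, statistics $T$ and links. The dependence between their random components is unrestricted.

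Apply the algorithm to each margin with the same random ordering. Stack the $d$ estimates into $\hat\beta$, stack the vectors $\hat\xi_l$ likewise, and put $\hat V=\langle\hat\xi_l\hat\xi_l^\top\rangle$.

**Corollary 3.1.** *If every margin satisfies the assumptions of Theorem 2.1, then part (a) holds for the stacked estimate, with limit $N_{dk}(0,I_{dk})$.*

*Proof.* See the end of Appendix A.3.2. ∎

## 4 Discussion

Theorem 2.1 removes the restrictions of Pelck and Labouriau (2021) on $\sigma^2$, on the number of clusters and on their sizes. It also removes their assumptions of symmetry, unimodality, finite moments and independence for the components. In return it uses a different inference function and assumes more about the link and the design.

Identity and log links with unknown dispersion may fall outside (i). They are served by the classical differences $Y_2-Y_1-(x_2-x_1)^\top\beta$ and $Y_2e^{-x_2^\top\beta}-Y_1e^{-x_1^\top\beta}$, which have mean zero for every value of the component.

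The optimality in (c) is relative to admissible functions of a block. We do not claim full efficiency when large clusters are cut into blocks, and we have not studied finite samples. Condition (iii) is sufficient and cannot simply be deleted, but we have not proved it necessary.

## A Appendix

Conditions (i)–(iv) are assumed in A.1–A.3. The letters $c$, $C$ and $\nu$ denote positive constants that may change from line to line.

### A.1 On the Identifiability of the Fixed Effects

By (ii), $h$ is bounded and holomorphic on a strip, and all its derivatives are bounded on $\mathbb R$. Since $\phi$ is integrable and Lipschitz, it vanishes at $\pm\infty$. Hence $G\mapsto H_G$ is continuous from $\mathcal G$ into $C^1$ of any compact cube.

In the coordinates $u=s_1$ and $v=s_2-s_1$, put
$$K(u,v)=\phi(u)\phi(u+v),\qquad K_G=\partial_1\partial_2P_G=\int_{\mathbb R}K(u+b,v)\,dG(b),\qquad \rho(v)=\int K(u,v)\,du.$$
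The function $\rho$ is positive, bounded, integrable and real-analytic, and it vanishes at $\pm\infty$. Moreover, $\int K_G\,du=G(\mathbb R)\rho(v)$, and $P_G=\iota^\top H_G$ for a fixed vector $\iota$ of zeros and ones.

**Lemma A.1.** *Let $G(\mathbb R)>0$. If $F_{\beta',G'}=F_{\beta,G}$ $Q$-almost everywhere, then $\beta'=\beta$ and $H_{G'}=H_G$.*

*Proof.* By (iv), continuity and analyticity, the equality holds for all $z\in\mathbb R^m$ and $w\in\operatorname{supp}R$. Multiply it by $\iota^\top$. Since $\partial_1P_G>0$ and $\partial_1P_{G'}\ge0$, differentiation in $z_1$ shows that $\beta_1'\beta_1>0$.

Now differentiate in $z_1$ and $z_2$, put $z_2=z_1+y$, and integrate over $z_1$. With $\Delta=w_2-w_1$, this gives
$$|\beta_1'|\,G'(\mathbb R)\,\rho(\beta_1'y+\Delta^\top\beta_2')=|\beta_1|\,G(\mathbb R)\,\rho(\beta_1y+\Delta^\top\beta_2).$$
Taking suprema over $y$ shows that the two constant factors agree. Integrating over $y$ then gives $\beta_1'=\beta_1$. A positive integrable function has no nonzero period, so $\Delta^\top(\beta_2'-\beta_2)=0$ on $\operatorname{supp}R$. By (iv), $\beta_2'=\beta_2$. Finally, $X\beta$ ranges over $\mathbb R^m$ as $z$ does, so $H_{G'}=H_G$. ∎

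### A.2 Construction of Admissible Inference Functions

Let $\mathcal D$ be the set of finite sums $L=\sum_jL_j\partial_u^j$, where each $L_j$ is a linear differential operator in $v$ with coefficients real-analytic on $\mathbb R$. Since $\partial_1=\partial_u-\partial_v$ and $\partial_2=\partial_v$, these are the operators $\sum c_{ij}(s_2-s_1)\partial_1^i\partial_2^j$. Put
$$\mathcal I=\{L\in\mathcal D:LK=0\}.$$
We use Landau's inequality: on intervals of unit length, $\|f'\|_\infty\le C\{\|f\|_\infty+(\|f\|_\infty\|f''\|_\infty)^{1/2}\}$.

**Lemma A.2.** *All derivatives of $\phi$ are integrable. Every $L\in\mathcal I$ satisfies $L_0\rho=0$, and some $L\in\mathcal I$ has $L_0\ne0$.*

*Proof.* If $r=1$, then $\phi^{(j)}/\phi$ is rational in $\theta$. Thus $\phi^{(j)}$ has finitely many sign changes and a bounded primitive, so it is integrable. If $\phi$ decays exponentially, Landau's inequality shows inductively that every derivative does. In both cases we may integrate $LK=0$ over $u$, which gives $L_0\rho=0$.

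Let $\Delta$ bound the degrees of the polynomials in (2). Differentiation in $\eta$ does not increase the degree of a polynomial in $\theta$. From (2) and the identity
$$p_r^{j+1}\phi^{(j+1)}=p_r\,(p_r^j\phi^{(j)})'-jp_r'\,p_r^j\phi^{(j)},$$
induction shows that $p_r^j\phi^{(j)}$ is a combination of $\phi,\dots,\phi^{(r-1)}$ with polynomial coefficients of degree at most $j\Delta$.

For an integer $a$, consider the $(a+1)^2$ functions
$$\{p_r(u)p_r(u+v)\}^a\,\phi^{(i)}(u)\phi^{(j)}(u+v),\qquad 0\le i,j\le a,$$
where $p_r$ is viewed as a function of $\eta$. We have $\theta(u+v)=\theta(u)+\theta(v)$ or $\theta(u+v)=\theta(u)\theta(v)$. Each of these functions is therefore a combination, over the integral domain $\mathbb R[\theta(v)]$, of the $r^2(2a\Delta+1)$ functions
$$\theta(u)^e\,\phi^{(i')}(u)\phi^{(j')}(u+v),\qquad 0\le e\le2a\Delta,\quad 0\le i',j'<r.$$
For large $a$ the first list is the longer one, so it is linearly dependent over that domain. Dividing by the common factor and using continuity gives $\sum c_{ij}(v)\partial_1^i\partial_2^jK=0$, with the $c_{ij}$ not all zero.

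Write this nonzero operator as $\partial_u^{j_0}L$ with $L_0\ne0$. For each $v$, the function $LK(\cdot,v)$ is an integrable polynomial, hence zero. Thus $L\in\mathcal I$. ∎

The next lemma shows that mixing neither destroys nor creates equations. Its last step is the classical Sturm–Hurwitz argument that a function without low frequencies must oscillate.

**Lemma A.3.** *Let $G(\mathbb R)>0$ and $L\in\mathcal D$. Then $LK_G=0$ if and only if $L\in\mathcal I$.*

*Proof.* Fix $v$ and put $f=LK(\cdot,v)$. Then $LK_G(u,v)=\int_{\mathbb R}f(u+b)\,dG(b)$, which proves one implication.

Conversely, suppose that this integral vanishes for all $u$. The Fourier transform of the restriction of $G$ to $\mathbb R$ is nonzero near the origin, so $\hat f$ vanishes near the origin. If $\phi$ decays exponentially, then $\hat f$ is analytic, and $f=0$.

Suppose instead that $r=1$. All derivatives of $f$ are integrable, so $\hat f$ decreases rapidly. For $a\ge1$, let $f_a$ be the real function with Fourier transform $(\mathrm i\omega)^{-a}\hat f(\omega)$. Then $f_a^{(a)}=f$, and $f_a$ and its derivatives vanish at $\pm\infty$. Repeated use of Rolle's theorem shows that $f$ has at least $a$ zeros, for every $a$. But $f/K(\cdot,v)$ is rational in $\theta(u)$, so $f=0$. ∎

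We now show that the equations detect every infinitesimal change of scale, and every relative shift, of the two linear predictors.

**Lemma A.4.** *Let $G(\mathbb R)>0$ and $\mathcal E=(\alpha s_1+\delta_1)\partial_1+(\alpha s_2+\delta_2)\partial_2$. If $L\mathcal EK_G=0$ for all $L\in\mathcal I$, then $\alpha=0$ and $\delta_1=\delta_2$.*

*Proof.* Put $\delta=\delta_2-\delta_1$ and $\mathcal E_0=(\alpha v+\delta)\partial_v$, so that $\mathcal E=(\alpha u+\delta_1)\partial_u+\mathcal E_0$. For $L\in\mathcal I$, the commutator
$$[L,\mathcal E]=\sum_j\big([L_j,\mathcal E_0]+\alpha jL_j\big)\partial_u^j$$
belongs to $\mathcal D$. It annihilates $K_G$, because both $L\mathcal EK_G$ and $LK_G$ vanish. By Lemma A.3 it belongs to $\mathcal I$. Its term of order zero in $\partial_u$ is $[L_0,\mathcal E_0]$.

Let $\mathcal S$ be the space of real-analytic functions on $\mathbb R$ annihilated by $L_0$ for every $L\in\mathcal I$. By Lemma A.2 it contains $\rho$. It is finite-dimensional, since its members solve a fixed nontrivial linear differential equation. It is also invariant under $\mathcal E_0$, because
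$$L_0\mathcal E_0f=[L_0,\mathcal E_0]f+\mathcal E_0L_0f=0\qquad(f\in\mathcal S,\ L\in\mathcal I).$$
Hence $p(\mathcal E_0)\rho=0$ for some nonzero polynomial $p$.

Suppose that $(\alpha,\delta)\ne(0,0)$, and take a nonconstant solution of $v'(t)=\alpha v(t)+\delta$. Then $g(t)=\rho(v(t))$ satisfies $p(d/dt)g=0$. Being bounded on $\mathbb R$, it is a finite sum $\sum_j c_je^{\mathrm i\omega_jt}$ with distinct real frequencies. In at least one time direction $|v(t)|\to\infty$, so $g(t)\to0$. The long-run mean of $|g|^2$ in that direction is $\sum_j|c_j|^2$. Thus $g=0$, which contradicts $\rho>0$. ∎

**Lemma A.5.** *If $G(\mathbb R)>0$, there is an admissible inference function with sensitivity $I_k$ at $G$.*

*Proof.* Take $L=\sum c_{ij}\partial_1^i\partial_2^j\in\mathcal I$ and a smooth function $\chi(z,w)$ with compact support in $\{z\in\mathcal Z\}$. For $\beta'$ near $\beta$, put $s_t=x_t^\top\beta'$ and
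$$a_{\beta'}(z,w)=\sum_{i,j}(-\beta_1')^{-(i+j+2)}\,\partial_{z_1}^{i+1}\partial_{z_2}^{j+1}\{\chi(z,w)\,c_{ij}(s_2-s_1)\}.$$
By (iv), the measure $1_{\mathcal Z}\,dz\,dR$ has a bounded density $\omega$ with respect to $Q$. For every smooth $P$, integration by parts gives
$$Q[\omega a_{\beta'}P(s_1,s_2)]=\iint\chi\,(L\partial_1\partial_2P)(s_1,s_2)\,dz\,dR. \tag{6}$$
The row vector $\omega a_{\beta'}\iota^\top$ is bounded and continuous in $\beta'$. Taking $P=h(s_1+b)h(s_2+b)$ in (6) shows that it satisfies (3).

It suffices to show that the sensitivities of these rows span $\mathbb R^k$. We can then select $k$ independent rows and multiply by the inverse of their sensitivity.

Suppose that $\gamma=(\gamma_1,\gamma_2)$ is orthogonal to all these sensitivities. For fixed $w$ and $s_t=x_t^\top\beta$, we have
$$x_t^\top\gamma=\alpha s_t+\delta_t,\qquad \alpha=\gamma_1/\beta_1,\qquad \delta_t=w_t^\top(\gamma_2-\alpha\beta_2).$$
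Thus $\iota^\top D_{\beta,G}\gamma=\mathcal EP_G$, with $\mathcal E$ as in Lemma A.4. The integration by parts in (6) is carried out for fixed $w$, so it applies to this function. Moreover,
$$L\partial_1\partial_2\mathcal EP_G=L(\mathcal E+2\alpha)K_G=L\mathcal EK_G.$$
Since $\chi$ is arbitrary, this continuous function vanishes for all $z\in\mathcal Z$ and $w\in\operatorname{supp}R$. By analyticity it vanishes for all $(s_1,s_2)$. Lemma A.4 gives $\gamma_1=0$ and $(w_2-w_1)^\top\gamma_2=0$ on $\operatorname{supp}R$. By (iv), $\gamma=0$. ∎

### A.3 Technical Proofs of the Asymptotic Distribution

We first work under $\mathcal P^*$. Let $\bar G$, $G_0$ and $G_1$ be the empirical laws of the components of all blocks, of the pilot blocks and of the main blocks. It suffices to show that every subsequence has a further subsequence along which the conclusions hold. We may therefore assume that $\bar G\to G$ in $\mathcal G$, where $G([-M,M])\ge1/2$.

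Let $\pi(l)$ be the label of the block in position $l$. By (iv), the reordered matrices $X_1,\dots,X_N$ are independent with law $Q$, and they are independent of $\pi$. Let $\mathcal K$ be a cube containing $X\beta'$ for all $X\in\operatorname{supp}Q$ and $\beta'\in\Omega$. Put $\ell_N=(\log N)^{m+1}$.

#### A.3.1 Some Key Lemmas

We begin with two standard properties of bounded analytic functions.

**Lemma A.6.** *Let $H$ range over the functions $H_\gamma$, where $\gamma$ is a signed measure on $[-\infty,\infty]$ of total variation at most 2.*

*(a) The functions $X\mapsto H(X\beta')$, with $\beta'\in\Omega$, have a $1/N$-net in the supremum norm on $\operatorname{supp}Q$ with at most $\exp(C\ell_N)$ elements.*

*(b) For boxes $\mathcal K'\subset\mathcal K$ with given positive side lengths, $\|H\|_{C^1(\mathcal K)}\le C\|H\|_{L^2(\mathcal K')}^{\nu}$.*

*Proof.* The functions $H$ are uniformly bounded and holomorphic on a product of strips.

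For (a), cover $\mathcal K$ by finitely many small polydiscs. On each, a Taylor polynomial of degree $C\log N$ has error at most $1/(3N)$. Round its $C(\log N)^m$ suitably scaled coefficients to precision $N^{-2}$, and replace $\Omega$ by a grid of mesh $c/N$.

For (b), the Lipschitz bound gives $\sup_{\mathcal K'}|H|\le C\|H\|_{L^2(\mathcal K')}^{2/(m+2)}$. By the two-constants theorem, a holomorphic function bounded by 1 on a strip and by $\varepsilon\le1$ on a given real interval is bounded by $\varepsilon^\nu$ on a given compact subset of the strip. Apply this in each variable in turn, and then use Cauchy's estimate. Translation invariance makes the constants independent of the position of $\mathcal K'$. ∎

We use (a) together with Bernstein's inequality. Consider $N'\le N$ independent observations and a uniformly bounded class of functions that has a $C/N$-net with at most $\exp(C\ell_N)$ elements. Let $\mathbb Af$ denote the sample average. For a given $\varepsilon\in(0,1]$, a union bound over the net shows that, with probability at least $1-2/N$,
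$$|\mathbb Af-\mathbb E\mathbb Af|\le\varepsilon\,\mathbb E\mathbb Af^2+\frac{C\ell_N}{N'\varepsilon}\quad\text{for all }f\text{ in the class}. \tag{7}$$

**Lemma A.7.** *With $\varepsilon_N=(\ell_N/N_0)^{1/2}$,*
$$\tilde\beta-\beta=O_p(\varepsilon_N),\qquad \|H_{\tilde G}-H_{G_1}\|_{C^1(\mathcal K)}=O_p(N^{-\nu}),\qquad \|H_{\tilde G}-H_G\|_{C^1(\mathcal K)}=o_p(1).$$

*Proof.* For each $s$, both $H_{G_0}(s)$ and $H_{G_1}(s)$ are means of simple random samples from a population with mean $H_{\bar G}(s)$. Their mean squared errors are at most $C/N_0$. Integrating over $\mathcal K$ and applying Lemma A.6(b) gives
$$\|H_{G_0}-H_{\bar G}\|_{C^1(\mathcal K)}+\|H_{G_1}-H_{\bar G}\|_{C^1(\mathcal K)}=O_p(N^{-\nu}). \tag{8}$$

Condition on $\pi$ and put $F^0=F_{\beta,G_0}$. For a candidate $F=F_{\beta',G'}$, let $f=|U-F|^2-|U-F^0|^2$. Over the pilot blocks,
$$\mathbb E\mathbb Af=\|F-F^0\|_{L^2(Q)}^2,\qquad \mathbb E\mathbb Af^2\le C\,\mathbb E\mathbb Af.$$
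The minimiser has $\mathbb Af\le0$. Thus (7), with a small constant $\varepsilon$, gives
$$\|F_{\tilde\beta,\tilde G}-F^0\|_{L^2(Q)}=O_p(\varepsilon_N). \tag{9}$$
By (8) and (9), $F_{\tilde\beta,\tilde G}\to F_{\beta,G}$ in $L^2(Q)$, in probability. Compactness of $\Omega\times\mathcal G$ and Lemma A.1 now show that $\tilde\beta\to\beta$ and $H_{\tilde G}\to H_G$ in $C^1(\mathcal K)$, in probability.

Take $A_\beta$ from Lemma A.5. By (3) and Taylor's formula,
$$Q[A_\beta(F_{\tilde\beta,\tilde G}-F^0)]=Q[A_\beta(F_{\tilde\beta,\tilde G}-F_{\beta,\tilde G})]=\{I_k+o_p(1)\}(\tilde\beta-\beta).$$
Hence $\tilde\beta-\beta=O_p(\varepsilon_N)$, and so $\|F_{\beta,\tilde G}-F^0\|_{L^2(Q)}=O_p(\varepsilon_N)$. By (iv), there is a $w\in\operatorname{supp}R$ for which $H_{\tilde G}-H_{G_0}$ has $L^2$ norm $O_p(\varepsilon_N)$ on the box $\{X\beta:z\in\mathcal Z\}$. Lemma A.6(b) and (8) complete the proof. ∎

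**Lemma A.8.** *Let $A_{\beta'}$ define an admissible function with sensitivity $I_k$ at $G$. Then (4) is feasible with probability tending to one, and the optimal weights satisfy*
$$\langle W_l\operatorname{diag}(\tilde F_l)W_l^\top\rangle_{aa}\le Q[A_\beta\operatorname{diag}(F_{\beta,G})A_\beta^\top]_{aa}+o_p(1),\qquad a=1,\dots,k.$$

*Proof.* Condition on the pilot data, with $\tilde\beta$ near $\beta$. Let $\alpha(X)$ be a row of $A_{\tilde\beta}(X)$. Let $f$ range over the functions $H_\gamma(X\tilde\beta)$ with $\gamma$ of total variation at most 1. Then $Q[\alpha f]=0$, and $|f|^2\le|f|_1\le1$, where $|\cdot|_1$ is the sum of absolute entries.

Apply (7) to the functions $\alpha f$ with $\varepsilon=N^{-1/4}$, and to the functions $|f|^2$ with $\varepsilon=1/2$. With probability tending to one, for all $f$,
$$|\langle\alpha f\rangle|\le CN^{-1/4}Q[|f|^2]+C\ell_NN^{-3/4}\le\tau\langle|f|_1\rangle+C\ell_NN^{-3/4},$$
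where $\tau=C'N^{-1/4}$ for a constant $C'$.

The arrays $(f(X_l))_{l>N_0}$ form a compact, convex and symmetric set. By the minimax theorem for bilinear functions,
$$\min_{\max_l|\Delta_l|_\infty\le\tau}\ \max_f\ \langle\{\alpha(X_l)+\Delta_l\}f(X_l)\rangle=\max_f\{\langle\alpha f\rangle-\tau\langle|f|_1\rangle\}\le C\ell_NN^{-3/4}.$$
Do this for every row, and take $\gamma$ to be plus or minus a point mass. We obtain matrices $W_l'$ with $|W_l'-A_{\tilde\beta}(X_l)|_\infty\le\tau$ and
$$\sup_b|\langle W_l'\mu(X_l\tilde\beta+b)\rangle|_\infty=o(N^{-2/3}).$$

Chebyshev's inequality, Lemma A.7 and the continuity of $A_{\beta'}$ give $S_N=\langle W_l'\tilde D_l\rangle\to I_k$ in probability. Hence $S_N^{-1}W_l'$ satisfies (4) with probability tending to one. For the same reasons, its objective matrix converges to $Q[A_\beta\operatorname{diag}(F_{\beta,G})A_\beta^\top]$. The programme separates over the rows of $W_l$, so its solution minimises every diagonal entry. ∎

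**Lemma A.9.** *Let $\zeta_{li}$, $1\le l,i\le N'$, be independent variables with $|\zeta_{li}|\le\varepsilon$ and $\sum_i\mathbb E\zeta_{li}=0$ for every $l$. Put*
$$c_i=\frac1{N'}\sum_l\mathbb E\zeta_{li},\qquad v=\frac1{N'}\sum_{l,i}\mathbb E\zeta_{li}^2.$$
*Suppose that $\varepsilon\to0$, $\sum_ic_i^2\to0$ and $c\le v\le C$ as $N'\to\infty$. Then, for an independent uniform permutation $\pi$,*
$$v^{-1/2}\sum_l\zeta_{l\pi(l)}\xrightarrow{\ \mathcal D\ }N(0,1),\qquad \sum_l\zeta_{l\pi(l)}^2-v\xrightarrow{\ p\ }0.$$

*Proof.* We use Theorem 1.1 of Chen and Fang (2015). It concerns independent variables $Z_{li}$ whose matrix of means has zero row and column sums. It states that $\sum_lZ_{l\pi(l)}$ has variance
$$s^2=\frac1{N'}\sum_{l,i}\operatorname{Var}Z_{li}+\frac1{N'-1}\sum_{l,i}(\mathbb EZ_{li})^2,$$
and that the Kolmogorov distance of the standardised sum from $N(0,1)$ is at most $451\sum_{l,i}\mathbb E|Z_{li}|^3/(N's^3)$.

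Take $Z_{li}=\zeta_{li}-c_i$. This leaves the sum unchanged, because $\sum_ic_i=0$. Then $s^2=v-\sum_ic_i^2+O(v/N')$, and the bound on the distance is $O(\varepsilon)$.

Centring the means of an array by rows and columns does not increase their sum of squares. The variance formula therefore gives $\operatorname{Var}\sum_l\zeta_{l\pi(l)}^2\le(N'-1)^{-1}\sum_{l,i}\mathbb E\zeta_{li}^4\le2\varepsilon^2v$. The mean of this sum is $v$. ∎

#### A.3.2 Proof of Theorem 2.1

**Linear expansion.** By Lemmas A.5 and A.8 we may assume (4). Put $F_l=F_{\beta,G_1}(X_l)$. By Lemma A.7, $\max_l|F_l-\tilde F_l|=O_p(N^{-\nu})$ and, uniformly in $l$,
$$F_l-\tilde F_l=\int\mu(X_l\tilde\beta+b)\,d(G_1-\tilde G)(b)+\tilde D_l(\beta-\tilde\beta)+O_p(\varepsilon_NN^{-\nu}+\varepsilon_N^2).$$
Multiply by $W_l$, average, and use the three constraints in (4). Since $\varepsilon_N$ is $N^{-1/2}$ up to logarithmic factors,
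$$\hat\beta-\beta=\langle W_l(U_l-F_l)\rangle+o_p(N^{-1/2}). \tag{10}$$
The constraints and Lemma A.7 also give
$$\sup_b|\langle W_l\mu(X_l\beta+b)\rangle|=O_p(N^{-1/3}). \tag{11}$$

**Conditioning.** Let $\mathcal H$ be generated by $X_1,\dots,X_N$ and by the labels and responses of the pilot blocks. The weights are $\mathcal H$-measurable. Given $\mathcal H$, the remaining labels are assigned to the main positions uniformly at random.

We may thus write $U_l=U_{l\pi(l)}$, where the $U_{li}$ are conditionally independent of each other and of $\pi$. Here $U_{li}$ has the law of a block with covariates $X_l$ and with the component of block $i$. The average of $\mathbb EU_{li}$ over the remaining labels $i$ is $F_l$. All moments of these arrays are taken conditionally on $\mathcal H$.

**A variance bound.** For a row vector $\omega$, let $|\omega|_*$ be its Euclidean distance from the constant vectors. The second moment matrix of $(T,1-T)$ has determinant $\operatorname{Var}T$ and trace at most 1, so its smallest eigenvalue is at least $\operatorname{Var}T$. The matrix $\mathbb E(U_{li}U_{li}^\top)$ is a tensor product of such matrices, and the entries of $U_{li}$ sum to one. By (i),
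$$\operatorname{Var}(\omega U_{li})\ge c|\omega|_*^2\quad\text{if the component of block }i\text{ lies in }[-M,M]. \tag{12}$$

**Part (a).** Put $\xi_{li}=W_l(U_{li}-F_l)$ and $V=N_1^{-2}\sum_{l,i}\mathbb E(\xi_{li}\xi_{li}^\top)$. Since $U_{li}$ is a probability vector, Jensen's inequality gives
$$V\le\langle W_l\operatorname{diag}(F_l)W_l^\top\rangle=\langle W_l\operatorname{diag}(\tilde F_l)W_l^\top\rangle+o_p(1). \tag{13}$$
By Lemma A.8, $V\le CI_k$ with probability tending to one.

For a unit vector $a$, (4) gives $\langle a^\top W_l\tilde D_la\rangle=1$. The vectors $\tilde D_la$ are bounded and their entries sum to zero. The Cauchy–Schwarz inequality therefore yields $\langle|a^\top W_l|_*^2\rangle\ge c$. For large $N$, (12) applies to at least a third of the remaining labels. Hence $V\ge cI_k$.

For any $\mathcal H$-measurable unit vector $a$, apply Lemma A.9 conditionally to $\zeta_{li}=N_1^{-1/2}a^\top\xi_{li}$. These variables are $O(N^{-1/2}\log N)$, their means have zero row sums, and $v=a^\top Va$. By (11), $\sum_ic_i^2=o_p(1)$.

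Choosing $a$ proportional to $V^{-1/2}a_0$ for fixed $a_0\ne0$, and using (10) and the Cramér–Wold device, we obtain
$$\sqrt{N_1}\,V^{-1/2}(\hat\beta-\beta)\xrightarrow{\ \mathcal D\ }N_k(0,I_k).$$
We also have $\max_l|\hat\xi_l-\xi_{l\pi(l)}|=o_p(1)$. The second conclusion of Lemma A.9 therefore gives $\hat V-V=o_p(1)$. Since $N_1/N\to1$, part (a) follows.

**Part (b).** The number $n_*=|\mathcal C_j|$ is $\mathcal H$-measurable, and $n_*/n_j\to1$ in probability by Markov's inequality. Put
$$d_j=Q\Big[\sum_t\phi(x_t^\top\beta+b_j)\Big]\ge c,\qquad g_j=\frac1{d_j}Q\Big[\sum_t\phi(x_t^\top\beta+b_j)x_t\Big].$$
Let $\lambda$ be the fixed row vector with $\lambda U=\sum_tT(Y_t)$, and let $\mu_l=\mu(X_l\beta+b_j)$.

Given $\pi$, the blocks in $\mathcal C_j$ are independent and identically distributed. By (a), the left side of (5) at $b_j$ is $O_p(n_*^{1/2})$. Near $b_j$ its derivative is at most $-cn_*$. Hence $\hat b_j-b_j=O_p(n_*^{-1/2})$. Taylor's formula, the law of large numbers and (10) then give
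$$\sqrt{n_*}\,(\hat b_j-b_j)=\sum_l\zeta_{l\pi(l)}+o_p(1),$$
where now
$$\zeta_{li}=1\{i\text{ is in cluster }j\}\frac{\lambda(U_{li}-\mu_l)}{\sqrt{n_*}\,d_j}-\frac{\sqrt{n_*}}{N_1}g_j^\top\xi_{li}.$$
The first term has mean zero, is $O(n_*^{-1/2})$, and is nonzero for only $n_*$ labels. The second is of the type treated in (a). Thus all assumptions of Lemma A.9 hold, except possibly the lower bound on $v$.

For that bound, put $\omega_l=\lambda/d_j-(n_*/N_1)g_j^\top W_l$. Keeping only the labels of cluster $j$ and using (12), we find $v\ge c\langle|\omega_l|_*^2\rangle$. Let $\dot\mu_l$ be the derivative of $\mu(X_l\beta+b)$ in $b$ at $b_j$. Then $\langle\lambda\dot\mu_l\rangle=d_j+o_p(1)$. The function of $b$ in (11) has second derivative $O(\log N)$, so Landau's inequality gives $\langle W_l\dot\mu_l\rangle=o_p(1)$. Hence $\langle\omega_l\dot\mu_l\rangle\to1$ in probability. The vectors $\dot\mu_l$ are bounded and their entries sum to zero, so $v\ge c$ with probability tending to one.

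Finally, $\hat d_j/n_*-d_j$, $\hat g_j-g_j$ and $\max_{l\in\mathcal C_j}|\hat r_l-\lambda(U_l-\mu_l)|$ are all $o_p(1)$. The terms squared in $\hat s_j^2$, multiplied by $\sqrt{n_*}$, therefore differ from $\zeta_{l\pi(l)}$ by errors whose sum of squares is $o_p(1)$. Lemma A.9 gives $n_*\hat s_j^2-v=o_p(1)$ and the Gaussian limit.

**Part (c).** Apply Lemma A.8 to $S^{-1}A_{\beta'}$, and use (13) together with $\hat V-V=o_p(1)$.

**The mixed model.** Parts (a) and (b) have been proved along every sequence of vectors $b$ satisfying the stated bounds. They therefore hold uniformly over such vectors. Under $\mathcal P$, Markov's inequality shows that those bounds fail with probability at most $3\sup_jP(|B_j|>M)$. Condition on $B$, let $N\to\infty$, and then let $M\to\infty$.

For (c), pass to a subsequence along which $\bar G\to G$ almost surely, and condition on $B$. Tightness ensures that $G(\mathbb R)=1$, so the bounds eventually hold for a large $M$. ∎

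**Proof of Corollary 3.1.** The expansion (10) holds in every margin. Let $\mathcal H$ contain all pilot responses. For a stacked unit vector $a=(a_1,\dots,a_d)$, apply Lemma A.9 to
$$\zeta_{li}=N_1^{-1/2}\sum_{e=1}^da_e^\top\xi_{li}^{(e)}.$$
The upper bounds and the conditions on the means follow by adding over the margins. Conditional independence makes $\operatorname{Var}\zeta_{li}$ the sum of the marginal variances. Thus (12) gives $v\ge c\sum_e|a_e|^2=c$. The rest of the proof of (a), and the passage to $\mathcal P$, are unchanged. ∎

### A.4 Proof of Proposition 2.2

The construction adapts the entire functions with dense translates of Birkhoff (1929). We use Arakelian's theorem in the form given by Rosay and Rudin (1989). Let $E\subset\mathbb C$ be closed, with no bounded complementary component. Suppose that, for every closed disc $D$, the bounded components of the complement of $E\cup D$ have bounded union. Then every function continuous on $E$ and holomorphic in its interior is a uniform limit on $E$ of entire functions.

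Let $p_1,p_2,\dots$ list the polynomials with rational coefficients, each appearing infinitely often. Let $D_a$ be the closed disc with centre $c_a=10^a+(a+2)\mathrm i$ and radius $a$. Take $E$ to be the disjoint union of these discs, their reflections in the real axis, and the strip $|\operatorname{Im}z|\le1$.

Define a target function that is zero on the strip and equals
$$\varepsilon^{-1}e^{z^2}\{p_a(z-c_a)-\Phi(z)\}\quad\text{on }D_a.$$
Extend it to the reflected discs by conjugation. There is an entire function $g$ within distance 1 of the target on $E$. Averaging $g(z)$ with $\overline{g(\bar z)}$ makes it real on $\mathbb R$. Put
$$h(z)=\Phi(z)+\varepsilon e^{-z^2}g(z).$$

On $\mathbb R$ we have $|g|\le1$ and $|g'|\le1$, so $|h'(x)-\Phi'(x)|\le\varepsilon(1+2|x|)e^{-x^2}$. We may assume that $\varepsilon$ is small. Then $h$ is a distribution function that satisfies (ii), has an exponentially decaying derivative, and lies within $\varepsilon$ of $\Phi$. Since $\sup_{D_a}|e^{-z^2}|\to0$,
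$$h(s+c_a)-p_a(s)\to0\quad\text{locally uniformly in }s. \tag{14}$$

Let $A\in L^2(Q)$ satisfy (3) at $\beta$. The function $b\mapsto Q[A\mu(X\beta+b)]$ is entire and vanishes on $\mathbb R$, so it vanishes at every $c_a$. Write $\mu_p$ for $\mu$ with $h$ replaced by $p$. By (14), $Q[A\mu_p(X\beta)]=0$ for every polynomial $p$ with rational coefficients. By Weierstrass's theorem, the same holds for every continuous $p$.

Take $p(s)=h(ts+b)$, differentiate at $t=1$, and integrate with respect to $G$. This gives $Q[AD_{\beta,G}]\beta=0$, so the sensitivity is singular.

For the last assertion, the efficient score has the form $A(X)U$. Here $A\in L^2(Q)$, because the outcome probabilities are bounded below on $\operatorname{supp}Q$. The efficient score has mean zero and is orthogonal to the nuisance scores $\mathbb E\{f(B)\mid X,U\}$ for all bounded centred $f$. Its conditional mean given $B=b$ therefore vanishes for almost every $b$, and by continuity for every $b$. Thus $A$ satisfies (3). Its sensitivity is the efficient information, which is consequently singular. ∎
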